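# Distributionally robust control of the time to first constraint violation

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a linear loop driven by uncorrelated noise of known covariance, a distributionally robust chance constraint at a single time is governed by the output variance. We ask how long the loop can run before its *first* violation, and find that a different quantity governs the answer. Let a stable time-invariant loop start at rest under zero-mean noise, and let $\mathbb X$ be a closed convex set with the origin in its interior. The worst-case probability of leaving $r\mathbb X$ within $N$ steps is at most $\min\{1,N\gamma^2/r^2\}$, where $\gamma$ is a weighted Hardy $\mathcal H_1$ norm of the transfer function. This bound is asymptotically exact as $N\to\infty$, uniformly in $r$.

We then minimize $\gamma$ exactly, by a semidefinite program whose size does not depend on $N$. This applies to polyhedral or centred ellipsoidal constraints on inputs or measured outputs, under rank conditions on the control channel and the constraint set. For input constraints, the optimal controller is a Kalman predictor with one additional state per unstable pole. Under state feedback we also compare it with time-varying and nonlinear policies. Finally, we solve the problem with a quadratic cost for first-order plants and show that, unlike in the pointwise case, the optimal linear controller is infinite dimensional.

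## I. Introduction

Consider the discrete-time system

$$
x_{t+1}=Ax_t+Bu_t+Cw_t,\qquad y_t=Dx_t+Ew_t,\qquad x_0=0. \tag{$\mathcal S$}
$$

Following Van Parys, Kuhn, Goulart and Morari [1], we assume only that the law of the disturbance belongs to

$$
\mathcal P_\infty:=\left\{\mathbb P \;\middle|\; \mathbb E_{\mathbb P}\,w_t=0,\ \ \mathbb E_{\mathbb P}\,w_tw_s^\top=\delta_{ts}I_d\ \ \forall t,s\ge 0\right\}.
$$

Thus the spectrum of the disturbance is known, but its samples need not be independent.

*Pointwise constraints:* The chance and conditional value-at-risk (CVaR) constraints of [1] are imposed separately at each time. For a centred ellipsoid they become an $\mathcal H_2$ constraint, and the best linear controller is a Kalman filter with a static gain [1, Theorem IV.2]; see also [2].

*Trajectory constraints:* When a single overload or saturation counts as a failure, the relevant quantity is the time of the first violation. The usual way to control it is Boole's inequality. For a scalar signal $z=Gw$ this gives the bound $N\|G\|_2^2/r^2$ on the probability that $|z_t|>r$ for some $t<N$. We show that the sharp constant is instead

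$$
\|G\|_1^2=\Big(\frac1{2\pi}\int_0^{2\pi}|G(e^{i\vartheta})|\,d\vartheta\Big)^2 .
$$

This is the squared Hardy 1-norm, not the $\ell_1$ norm of the impulse response. It can be smaller than $\|G\|_2^2$ by an arbitrarily large factor.

*Contributions:*

1. We find the sharp constant $\gamma^2$ for every stable multivariable loop and every closed convex constraint set with the origin in its interior (Theorem II.1).
2. We minimize it over all stabilizing linear time-invariant (LTI) output feedback laws (Theorem III.1). The constrained signal must be known to the controller, its control channel must have full row rank on the unit circle, and the set must contain no line. The best static gain can lose an unbounded factor.
3. For state feedback and bounded symmetric input constraints, the same controller minimizes the growth rate of the worst-case CVaR of the peak input among stabilizing affine time-varying policies. With one unstable pole it does so among all stabilizing causal policies (Theorem III.2). For one input and one disturbance, its $\gamma$ also determines the probability of losing control under saturation, up to a factor depending only on the number of unstable poles (Proposition III.1).
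4. For first-order plants with a quadratic cost we give the optimal LTI loop in closed form. It is not rational between the two ends of the trade-off (Theorem IV.1).

*Earlier work:* For a fixed controller and horizon, the worst-case probability is given by a multivariate Chebyshev inequality [3], [4], computable by a semidefinite program (SDP) that grows with $N$ [5], [6]. Moment relaxations for finite-horizon safety appear in [7], [8]. For small Gaussian noise, exit times are governed by the covariance [9], [10].

The closest results lie in other fields. The program of [3] also describes quantum state discrimination, and Sentís et al. [11] found its limit for the Gram matrix $(c^{|i-j|})$. That is essentially the first-order scalar case of Theorem II.1, and our worst-case disturbances adapt the square-root measurement used there. Integrals of $|G|$ and of the nuclear norm of $G$ arise from factorizing $G$ in private filtering [12], [13] and in control over noisy channels [14]. We borrow that factorization. Rationality of minimal $\mathcal H_1$ interpolants is classical in the scalar case [15]; see [16] for the operator-theoretic setting. Linear policies are known to be optimal in several distributionally robust problems with quadratic costs [17], [18], and irrational optima occur in mixed $\mathcal H_2/\mathcal H_\infty$ control [19], [20]. To our knowledge, the general form of Theorem II.1 and the control results built on it are new.

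*Outline:* Section II analyses a fixed loop. Section III maximizes the time to violation, and Section IV adds a quadratic cost. The longer proofs are in the Appendix.

### Notation and definitions

Transfer functions are written in the delay variable, $G(\zeta)=\sum_{k\ge0}G_k\zeta^k$, and have real coefficients. We call $G$ *stable* if it is analytic near the closed unit disc. The symbol $\int$ denotes the average over the unit circle. We write $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean, Frobenius and nuclear norms, $\|G\|_2^2:=\int\|G\|_F^2$, and $M^\dagger$ for the pseudoinverse. As in [1],

$$\mathbb P\text{-CVaR}_\epsilon(f):=\inf_\beta\{\beta+\epsilon^{-1}\mathbb E_{\mathbb P}(f-\beta)^+\}.$$

Throughout, $\mathbb X\subset\mathbb R^p$ is closed and convex with $0\in\operatorname{int}\mathbb X$, so its polar $\mathbb X^\circ$ is compact. Set

$$
g(z):=\max_{a\in\mathbb X^\circ}a^\top z,\qquad 
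\mathcal L:=\operatorname{conv}\{aa^\top\mid a\in\mathbb X^\circ\},\qquad 
h(\Sigma):=\max_{\Lambda\in\mathcal L}\operatorname{Tr}\Lambda\Sigma .
$$

Then $z\in r\mathbb X$ if and only if $g(z)\le r$. For $\Sigma\succeq0$, the condition $h(\Sigma)\le1$ says that $\mathbb X$ contains the ellipsoid $\{\Sigma^{1/2}v: |v|\le1\}$. If $\mathbb X$ is a finite intersection of half-spaces $a_i^\top z\le1$ and centred ellipsoids $|W_jz|\le1$, this condition consists of the linear matrix inequalities $a_i^\top\Sigma a_i\le1$ and $W_j\Sigma W_j^\top\preceq I$.

## II. Distributionally robust constraints on trajectories

Let $z_t=\sum_{k=0}^tG_kw_{t-k}$ with $G$ stable, and let $\tau_r:=\inf\{t\ge0\mid z_t\notin r\mathbb X\}$.

**Definition II.1** (Violation gain). *The violation gain of $G$ with respect to $\mathbb X$ is*

$$
\gamma(G):=\max_{\Lambda\in\mathcal L}\int\big\|\Lambda^{1/2}G\big\|_* .
$$

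This is a seminorm, and it depends on $G$ only through the spectral density $GG^*$. For $\mathbb X=[-1,1]$ it equals $\int|G|$.

**Lemma II.1** (Factorization). *If $G=G^{(1)}G^{(2)}$ on the unit circle, with square integrable and possibly noncausal factors, then*

$$
\gamma(G)^2\le h\Big(\int G^{(1)}G^{(1)*}\Big)\,\|G^{(2)}\|_2^2 . \tag{1}
$$

*If $G$ is stable, the infimum of the right side over stable factors equals $\gamma(G)^2$.*

*Proof:* Inequality (1) follows from $\|\Lambda^{1/2}G\|_*\le\|\Lambda^{1/2}G^{(1)}\|_F\|G^{(2)}\|_F$ and the Cauchy–Schwarz inequality.

For the converse, fix $\delta>0$. Let $\Lambda_\delta$ maximize the differentiable function $\int\operatorname{Tr}(G^*\Lambda G+\delta^2I)^{1/2}$ over $\mathcal L$, and put

$$X:=(G^*\Lambda_\delta G+\delta^2I)^{1/2},\qquad \Sigma:=\int GX^{-1}G^*.$$

The gradient at $\Lambda_\delta$ is $\Sigma/2$. First-order optimality therefore gives

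$$
h(\Sigma)=\operatorname{Tr}\Lambda_\delta\Sigma=\int\operatorname{Tr}(X^2-\delta^2I)X^{-1}\le\int\operatorname{Tr}X\le\gamma(G)+d\delta .
$$

The Fejér means of $X$ are positive definite and converge uniformly to $X$. By the matrix Fejér–Riesz theorem, each equals $G^{(2)*}G^{(2)}$ for a real matrix polynomial $G^{(2)}$ that is invertible on the closed disc. With $G^{(1)}:=G\,(G^{(2)})^{-1}$, the right side of (1) converges to $h(\Sigma)\int\operatorname{Tr}X\le(\gamma(G)+d\delta)^2$. Let $\delta\to0$. ∎

**Theorem II.1** (Worst-case time to first violation). *Let $G$ be stable with $\gamma:=\gamma(G)>0$.*

(i) *For every $\mathbb P\in\mathcal P_\infty$ and $N\geq 1$, we have $\mathbb E_{\mathbb P}\max_{t<N}g(z_t)^2\le N\gamma^2$.*

(ii) *There is a sequence $\delta_N\to0$, depending only on $G$ and $\mathbb X$, such that for all $r>0$*

$$
(1-\delta_N)\min\Big\{1,\frac{N\gamma^2}{r^2}\Big\}\le\sup_{\mathbb P\in\mathcal P_\infty}\mathbb P(\tau_r<N)\le\min\Big\{1,\frac{N\gamma^2}{r^2}\Big\}. \tag{2}
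$$

*Proof:* See Appendix A. ∎

For large $r$, the longest mission that is safe with confidence $1-\epsilon$ thus has length asymptotic to $\epsilon r^2/\gamma^2$. By about time $r^2/\gamma^2$, a violation can be made almost certain. In the scalar case, the nearly worst disturbance is a single burst at a uniformly random time, with Fourier transform close to a multiple of $\bar G/|G|$. Its samples are dependent, as $\mathcal P_\infty$ permits.

**Corollary II.1** (Joint chance and CVaR constraints). *If $0<\epsilon<1-\delta_N$, each of the following statements implies the next.*

(a) $N\gamma^2\le\epsilon r^2$.

(b) $\sup_{\mathbb P\in\mathcal P_\infty}\mathbb P\text{-CVaR}_\epsilon\big(\max_{t<N}g(z_t)^2-r^2\big)\le0$.

(c) $\inf_{\mathbb P\in\mathcal P_\infty}\mathbb P(z_t\in r\mathbb X\ \ \forall t<N)\ge1-\epsilon$.

(d) $(1-\delta_N)N\gamma^2\le\epsilon r^2$.

*Proof:* Use, in order, Theorem II.1(i) with $\beta=-r^2$, the fact that CVaR dominates the $(1-\epsilon)$-quantile, and (2). ∎

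As an illustration, let $G=1/(1-b\zeta)$ with $|b|<1$ and $\mathbb X=[-1,1]$. Then $\gamma=\frac2\pi\mathsf K(b)$, where $\mathsf K$ is the complete elliptic integral of the first kind with modulus $b$. As $b\uparrow1$,

$$
\gamma=\frac1\pi\log\frac{8}{1-b}+o(1),\qquad\text{whereas}\qquad\|G\|_2^2=\frac1{1-b^2}. \tag{3}
$$

## III. Maximizing the time to first violation

Evaluating $\gamma$ for a first-order loop already involves an elliptic integral. We show that its minimum over all controllers is nevertheless the value of a small convex program.

### A. Linear output feedback

Let $(A,B)$ be stabilizable, fix $K_0$ with $A+BK_0$ Schur stable, and consider the predictor

$$\hat x_{t+1}=A\hat x_t+Bu_t+S(y_t-D\hat x_t),\qquad \hat x_0=0.$$

**Assumption III.1** (Innovations). *The matrix $A-SD$ is Schur stable, and $y-D\hat x=\Xi e$ with $e=Vw$. Here $\Xi$ is a constant matrix of full column rank, and $V$ is stable with $VV^*=I$ on the unit circle.*

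This holds for the Kalman gain whenever the filtering Riccati equation has a stabilizing solution with nonsingular innovation covariance. It also holds for *state feedback*, by which we mean $D=I$, $E=0$ and $C$ of full column rank. In that case $S=A$, $\Xi=C$ and $e_t=w_{t-1}$, with $e_0=0$.

By the Youla parametrization [21], the stabilizing LTI controllers produce exactly the closed loops generated by $u=K_0\hat x+Qe$ with $Q$ stable. We allow irrational $Q$.

**Assumption III.2** (Constrained signal). *The constrained signal is $z=Z_1y+Z_2u$, the set $\mathbb X$ contains no line, and*

$$T_2:=Z_2+\zeta(Z_1D+Z_2K_0)\big(I-\zeta(A+BK_0)\big)^{-1}B$$

*has full row rank on the unit circle.*

The rank condition covers input constraints when $A$ has no eigenvalue on the unit circle. Under state feedback, it also covers any scalar state constraint whose control channel has no zeros on the circle.

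The closed loop is $z=(T_1+T_2Q)e$ for a fixed stable rational $T_1$. Since $VV^*=I$, its violation gain from $w$ is $\gamma(T_1+T_2Q)$. Factor $T_2=\Theta T_o$, where $\Theta$ is square and inner and $T_o$ has a stable right inverse [21]. The degree $\nu$ of $\Theta$ is the number of zeros of $T_2$ in the open disc, including delays. We assume $\nu\ge1$, since otherwise $z$ can be made zero.

Take an orthogonal realization $\Theta=\Theta_0+\zeta H^\top(I-\zeta F^\top)^{-1}B_\Theta$. Then $F\in\mathbb R^{\nu\times\nu}$ is Schur stable, $(F,H)$ is controllable, and the columns of $H^\top(I-\zeta F^\top)^{-1}$ span $\mathcal H_2\ominus\Theta\mathcal H_2$. Hence the achievable maps from $e$ to $z$ are precisely the stable $G$ with

$$
\sum_{k\ge0}F^kHG_k=L,\qquad\text{where}\quad L:=\sum_{k\ge0}F^kHT_{1,k}. \tag{4}
$$

For input constraints $z=u$, one can read off such data directly. Block diagonalize $A$, and mark by "u" the block rows belonging to its $\nu$ unstable eigenvalues. A stable $G$ is achievable exactly when the resulting response of $\hat x^{\mathrm u}$ decays. This is (4) with

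$$
F=A_{\mathrm u}^{-1},\qquad H=B_{\mathrm u},\qquad L=-S_{\mathrm u}\Xi . \tag{5}
$$

**Theorem III.1** (Optimal linear feedback). *Under Assumptions III.1 and III.2, the smallest violation gain $\gamma_\star$ over all stabilizing LTI controllers is attained, and*

$$
\begin{aligned}
\gamma_\star^2=\min\quad&\operatorname{Tr}\Psi\\
\text{s.t.}\quad&M=\begin{pmatrix}P&Z\\Z^\top&\Sigma\end{pmatrix}\succeq0,\qquad \begin{pmatrix}\Psi&L^\top\\L&\Gamma\end{pmatrix}\succeq0,\qquad W\succeq0,\qquad h(\Sigma)\le1,\\
&\begin{pmatrix}F&H\end{pmatrix}M\begin{pmatrix}F&H\end{pmatrix}^\top-P=W=\Gamma-F\Gamma F^\top ,
\end{aligned} \tag{6}
$$

*where $P,W,\Gamma$ are symmetric $\nu\times\nu$ matrices. Any minimizer yields the optimal closed loop*

$$
G_\star=K(I-\zeta\Phi)^{-1}\,W\,(I-\zeta F^\top)^{-1}\Gamma^\dagger L,\qquad 
\begin{pmatrix}\Phi\\K\end{pmatrix}:=M\begin{pmatrix}F&H\end{pmatrix}^\top(P+W)^\dagger , \tag{7}
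$$

*which has degree at most $2\nu$.*

*Proof:* See Appendix B. ∎

For half-spaces and centred ellipsoids, (6) is an SDP. It couples two $\mathcal H_2$ problems. One is a minimum-energy problem for a fictitious actuator $W^{1/2}$. The other is a covariance-constrained problem in which this actuator acts as the disturbance. The matrix $W$ is a decision variable, and both problems are jointly convex in it.

**Corollary III.1** (Separation for input constraints). *Let $z=u$ and use the data (5). After a possible modification of $K$ that leaves (7) unchanged, the predictor together with*

$$
\eta_t=F^\top\eta_{t-1}+\Gamma^\dagger Le_t,\qquad u_t=K\big(W\eta_t-\Gamma F^\top\eta_{t-1}-A_{\mathrm u}\hat x_t^{\mathrm u}\big),\qquad \eta_{-1}=0, \tag{8}
$$

*is an internally stabilizing optimal controller. Its order is at most $n+\nu$, where $n$ is the order of the plant.*

*Proof:* See Appendix B. ∎

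The additional states cannot be omitted. Take $x_{t+1}=\alpha x_t+u_t+w_t$ with $\alpha>1$, state feedback, $z=u$ and $\mathbb X=[-1,1]$. Then $F=1/\alpha$, $H=1$ and $L=-\alpha$. In (6) we have $W\le(F\sqrt P+1)^2-P\le1/(1-F^2)$, and equality is attainable. Hence

$$
\gamma_\star=\alpha-\frac1\alpha,\qquad G_\star=-\frac{\alpha(1-\alpha^{-2})^2}{(1-\zeta/\alpha)^2}.
$$

A stabilizing static gain $u=-kx$ has $k>\alpha-1$ and $G=-k/(1-(\alpha-k)\zeta)$. The inequalities $|G_0|\le\|G\|_1$ and $\sum_j|G_j|/(j+1)\le\pi\|G\|_1$ (Hardy) give

$$\gamma(G)\ge k\max\Big\{1,\frac1\pi\log\frac1k\Big\}\ge\frac{\alpha-1}{\pi}\log\frac1{\alpha-1}.$$

Since $\gamma_\star\le2(\alpha-1)$, every static gain shortens the safe mission by a factor of at least $\frac1{4\pi^2}\log^2\frac1{\alpha-1}$ for $1<\alpha<2$. This factor is unbounded as $\alpha\downarrow1$.

### B. Time-varying and nonlinear policies

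In this subsection we assume state feedback, $z=u$, and that $A$ has no eigenvalue on the unit circle. We also take $\mathbb X$ compact and symmetric, so that $g$ is a norm. A *policy* is a sequence of measurable maps $u_t=\pi_t(x_0,\dots,x_t)$. It is *stabilizing* if the state stays bounded for each finitely supported disturbance. For $\epsilon\in(0,1)$ put

$$
\varrho_N(\pi):=\epsilon\sup_{\mathbb P\in\mathcal P_\infty}\mathbb P\text{-CVaR}_\epsilon\Big(\max_{t\le N}g(u_t)^2\Big).
$$

By Theorem II.1(i), controller (8) satisfies $\varrho_N\le(N+1)\gamma_\star^2$.

**Theorem III.2** (Optimality beyond LTI laws). *Let $\pi$ be a stabilizing policy. If every $\pi_t$ is affine, or if $A$ has exactly one unstable eigenvalue, counted with multiplicity, then*

$$\limsup_{N\to\infty}\frac{\varrho_N(\pi)}{N}\ge\gamma_\star^2 .$$

*Proof:* See Appendix C. ∎

The next result allows any number of unstable poles and hard saturation. Its lower bound uses only independent noise. For a single input, let

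$$
\mathcal C_r:=\Big\{-\sum_{k\ge0}F^{k+1}Hu_k\ \Big|\ |u_k|\le r\Big\}.
$$

These are the values of $x^{\mathrm u}$ from which inputs bounded by $r$ can keep the state bounded if the disturbance stops.

**Proposition III.1** (Loss of control under saturation). *Let $u_t$ and $w_t$ be scalar, $\mathbb X=[-1,1]$, and $r\ge\gamma_\star>0$. With the infimum taken over all policies satisfying $|u_t|\le r$,*

$$
\frac12\Big(1-e^{-N\gamma_\star^2/(4\nu^2r^2)}\Big)\le\inf_\pi\sup_{\mathbb P\in\mathcal P_\infty}\mathbb P\big(x_N^{\mathrm u}\notin\mathcal C_r\big)\le\frac{N\gamma_\star^2}{r^2}.
$$

*The lower bound remains valid if the supremum is restricted to independent and identically distributed (i.i.d.) disturbances.*

*Proof:* See Appendix D. ∎

When the risk is small, the two bounds differ by a factor of about $8\nu^2$, wherever the poles lie.

## IV. Quadratic cost under a trajectory constraint

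By Corollary II.1, the trajectory version of the infinite horizon problem of [1] is to minimize the steady-state quadratic cost subject to $\gamma\le\bar\gamma:=r\sqrt{\epsilon/N}$. This problem is convex in the Youla parameter for any plant. Its solution, however, need not be a finite-dimensional controller.

Consider $x_{t+1}=\alpha x_t+u_t+w_t$ with $\alpha\ne0$, state feedback, the constraint $|x_t|\le r$, and the cost $J=\lim_t\mathbb E(qx_t^2+u_t^2)$ with $q\ge0$. The achievable loops are $x=\zeta Gw$ and $u=((1-\alpha\zeta)G-1)w$, with $G$ stable and $G(0)=1$. With $\omega:=q+|1-\alpha\zeta|^2$, the problem reads

$$
\text{minimize}\quad J=\int\omega|G|^2-1\qquad\text{s.t.}\quad G\text{ stable},\quad G(0)=1,\quad\int|G|\le\bar\gamma. \tag{9}
$$

The least feasible value of $\bar\gamma$ is $1$. Let

$$\gamma_{\rm LQ}:=\exp\Big(\tfrac12\int\log\omega\Big)\int\omega^{-1/2}\in(1,\infty].$$

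When finite, this is the violation gain of the unconstrained optimum.

**Theorem IV.1** (The optimal loop is irrational). *If $1<\bar\gamma<\gamma_{\rm LQ}$, then (9) has a unique solution. It is the outer function with modulus*

$$
\mu_\theta:=\frac{c_\theta}{1+\sqrt{1+\theta\omega}},
$$

*where $c_\theta,\theta>0$ satisfy $\int\log\mu_\theta=0$ and $\int\mu_\theta=\bar\gamma$. No finite-dimensional LTI controller is optimal.*

*Proof:* Define $c_\theta$ by the first condition. Then $\int\mu_\theta$ is continuous in $\theta$ and tends to $1$ as $\theta\to0$. It tends to $\gamma_{\rm LQ}$ as $\theta\to\infty$, by monotone convergence applied to $(\theta^{-1/2}+\sqrt{\theta^{-1}+\omega})^{-1}$ and its logarithm. So a suitable $\theta$ exists. Write $\mu=\mu_\theta$ and $c=c_\theta$. Since $\log\mu$ is even and real analytic in the angle, the outer function with modulus $\mu$ is stable, and it is feasible.

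One checks that $\theta\omega\mu+2c=c^2/\mu$. At each point of the circle, $\mu$ is therefore the unique minimizer of the strictly convex function

$$\ell(s):=\tfrac\theta2\omega s^2+2cs-c^2\log s.$$

Every feasible $G$ has $\int\log|G|\ge0$ by Jensen's inequality, so

$$
\frac\theta2\int\omega|G|^2\ge\int\ell(|G|)-2c\bar\gamma\ge\int\ell(\mu)-2c\bar\gamma=\frac\theta2\int\omega\mu^2 .
$$

Equality forces $|G|=\mu$ and $\int\log|G|=\log|G(0)|$. Thus $G$ is outer and unique.

If $G$ were rational, then $c^2/\mu^2=2+\theta\omega+2\sqrt{1+\theta\omega}$ would agree on the circle with a rational function of $\zeta$. Then $1+\theta\omega$ would be the square of a rational function. This is impossible, because it has a simple pole at $\zeta=0$. ∎

*Comparison with Boole's inequality:* Take the integrator $\alpha=1$ with $q=0$. The steady-state design of [1] at level $\epsilon/N$ imposes $\|G\|_2\le\bar\gamma$. It yields a static gain with $k(2-k)=\bar\gamma^{-2}$ and cost

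$$J=\frac{k}{2-k}\sim\frac1{4\bar\gamma^2}\qquad(\bar\gamma\to\infty).$$

By (3), a static gain with $k\sim8e^{-\pi\bar\gamma}$ already satisfies the constraint in (9). It provides the same guarantee $\mathbb P(\tau_r<N)\le\epsilon$ at cost

$$J\sim4e^{-\pi\bar\gamma}.$$

The required control power thus decays exponentially in the margin $\bar\gamma$ instead of quadratically. At $\bar\gamma\approx2.14$ the two gains are about $0.116$ and $0.010$, and the costs are about $0.062$ and $0.0050$.

## V. Conclusion

Under second-order information, passing from pointwise to trajectory constraints replaces the $\mathcal H_2$ norm by an $\mathcal H_1$ norm. Under the assumptions of Section III, minimizing this norm is a finite convex program with a finite-dimensional optimal controller. Adding a quadratic cost destroys finite dimensionality already for first-order plants.

We have not given a finite program for constrained signals outside Assumption III.2. We have also not determined the exact optimum over nonlinear policies when there are several unstable poles, or when the criterion is a probability instead of a CVaR.

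## Appendix

### A. Proof of Theorem II.1

*Upper bounds.* Let $G=G^{(1)}G^{(2)}$ with stable factors, and put $v:=G^{(2)}w$. For $a\in\mathbb X^\circ$ and $t<N$, the Cauchy–Schwarz inequality gives

$$
(a^\top z_t)^2\le h\Big(\int G^{(1)}G^{(1)*}\Big)\sum_{s<N}|v_s|^2. \tag{10}
$$

Since $\mathbb E_{\mathbb P}|v_s|^2\le\|G^{(2)}\|_2^2$, Lemma II.1 yields (i). Markov's inequality gives the upper bound in (2).

*Burst shapes.* Fix $0<\gamma'<\gamma$. We construct finitely many vector trigonometric polynomials $\phi_j$ with real coefficients, vectors $a_j\in\mathbb X^\circ$, and probabilities $p_j$ such that

$$
a_j^\top\int G\phi_j=1,\qquad\sum_jp_j\phi_j\phi_j^*\preceq\gamma'^{-2}I\quad\text{on the circle}. \tag{11}
$$

Write a maximizer in Definition II.1 as a convex combination $\Lambda=\sum_jq_ja_ja_j^\top$, and let $X:=(G^*\Lambda G+\delta^2I)^{1/2}$. The functions $\psi_j:=X^{-1}G^*a_j$ satisfy

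$$
\sum_jq_j\psi_j\psi_j^*=X^{-1}G^*\Lambda GX^{-1}\preceq I,\qquad 
\sum_jq_ja_j^\top\!\int G\psi_j=\int\operatorname{Tr}G^*\Lambda GX^{-1}\ge\gamma-d\delta .
$$

Replace each $\psi_j$ by its Fejér mean of order $m$. The first inequality persists, by convexity of $v\mapsto vv^*$. For small $\delta$ and large $m$, the real numbers $s_j:=a_j^\top\int G\psi_j$ satisfy $\sum_jq_js_j\ge\gamma'$, and hence $\sum_jq_js_j^2\ge\gamma'^2$. Discard the indices with $s_j=0$. Then (11) holds with $\phi_j:=\psi_j/s_j$ and $p_j:=q_js_j^2/\sum_iq_is_i^2$.

*A disturbance law.* Let $\phi_{j,k}$ be the coefficients of $\phi_j$, which vanish for $|k|>m$. Let $N':=N-2m>0$, and for $R>0$ put $\beta:=\min\{1,N'\gamma'^2/R^2\}$. Draw an index $j$ with law $(p_j)$ and, independently, a time $\sigma$ uniform on $\{m,\dots,N-m-1\}$. With probability $\beta$, independently of these, set $b_t:=R\phi_{j,t-\sigma}$. Otherwise set $b:=0$. In either case $b$ is supported in $\{0,\dots,N-1\}$.

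For any $f\in\mathbb R^{Nd}$, extend the sum over $\sigma$ to all integers. Parseval's identity and (11) give

$$
\mathbb E(f^\top b)^2\le\frac{\beta R^2}{N'}\int\hat f^*\Big(\sum_jp_j\phi_j\phi_j^*\Big)\hat f\le|f|^2,
$$

where $\hat f(\zeta)=\sum_tf_t\zeta^t$. Thus $\operatorname{Cov}b\preceq I$.

Moreover, $|\mathbb Eb_t|\le(R/N')\max_j\sum_k|\phi_{j,k}|$. Hence $|a_j^\top(G\,\mathbb Eb)_t|\le cR/N'$ for all $j$ and $t$, with $c>0$ independent of $N$ and $R$. For $N'>2c$, choose $R:=r/(1-2c/N')$.

Fix $\kappa\in(0,1)$. Let $\tilde b$ be independent of everything above, equal to zero with probability $1-\kappa$, and otherwise centred Gaussian with covariance $(I-\operatorname{Cov}b)/\kappa$. Set $w:=b-\mathbb Eb+\tilde b$ on the first $N$ steps, and continue with independent standard Gaussian noise. This law belongs to $\mathcal P_\infty$.

If the burst occurs and $\tilde b=0$, then $a_j^\top z_\sigma\ge R(1-c/N')>r$. Letting $\kappa\to0$, we obtain

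$$
\sup_{\mathbb P\in\mathcal P_\infty}\mathbb P(\tau_r<N)\ge\beta\ge\frac{N'}{N}\,\frac{\gamma'^2}{\gamma^2}\Big(1-\frac{2c}{N'}\Big)^2\min\Big\{1,\frac{N\gamma^2}{r^2}\Big\}.
$$

The prefactor is independent of $r$ and tends to $\gamma'^2/\gamma^2$. Since $\gamma'<\gamma$ was arbitrary, (2) follows. ∎

### B. Proofs of Theorem III.1 and Corollary III.1

Write $\mathcal F:=(F\ \ H)$. For stable factors we have the identity

$$
\sum_kF^kH\,(G^{(1)}G^{(2)})_k=\sum_jF^j\tilde H\,G^{(2)}_j,\qquad\tilde H:=\sum_iF^iHG^{(1)}_i. \tag{12}
$$

*From a controller to a feasible point.* Let $G$ satisfy (4), and fix $\delta>0$. By Lemma II.1 and rescaling, $G=G^{(1)}G^{(2)}$ with stable factors such that $h(\int G^{(1)}G^{(1)*})\le1$ and $\|G^{(2)}\|_2^2\le\gamma(G)^2+\delta$.

Put $\xi_k:=\sum_{i\ge k}F^{i-k}HG_i^{(1)}$, so that $\xi_0=\tilde H$ and $\xi_k=F\xi_{k+1}+HG_k^{(1)}$. Define $W:=\tilde H\tilde H^\top$ and

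$$
M:=\sum_{k\ge0}\begin{pmatrix}\xi_{k+1}\\G^{(1)}_k\end{pmatrix}\begin{pmatrix}\xi_{k+1}\\G^{(1)}_k\end{pmatrix}^{\!\top},\qquad
\begin{pmatrix}\Psi&L^\top\\L&\Gamma\end{pmatrix}:=\sum_{k\ge0}\begin{pmatrix}G_k^{(2)\top}\\F^k\tilde H\end{pmatrix}\begin{pmatrix}G_k^{(2)\top}\\F^k\tilde H\end{pmatrix}^{\!\top}.
$$

The off-diagonal block of the second sum is indeed $L$, by (4) and (12). We have $\mathcal FM\mathcal F^\top=\sum_k\xi_k\xi_k^\top=P+W$, $\Gamma-F\Gamma F^\top=W$ and $h(\Sigma)\le1$. This point is feasible in (6), with $\operatorname{Tr}\Psi\le\gamma(G)^2+\delta$.

*From a feasible point to a controller.* Let $\Pi:=P+W=\mathcal FM\mathcal F^\top$, and define $\Phi$ and $K$ by (7). Then

$$
F\Phi+HK=\Pi\Pi^\dagger,\qquad\begin{pmatrix}\Phi\\K\end{pmatrix}\Pi\begin{pmatrix}\Phi\\K\end{pmatrix}^{\!\top}=M\mathcal F^\top(\mathcal FM\mathcal F^\top)^\dagger\mathcal FM\preceq M.
$$

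In particular, $\Phi\Pi\Phi^\top+W\preceq\Pi$ and $K\Pi K^\top\preceq\Sigma$. Hence $\xi_k:=\Phi^kW^{1/2}$ satisfies $\sum_k\xi_k\xi_k^\top\preceq\Pi$. It follows that $\xi_k$ tends to zero, necessarily exponentially, and that its columns lie in the range of $\Pi$. Therefore $\xi_k=F\xi_{k+1}+HK\xi_k$.

Set $G^{(1)}_k:=K\xi_k$. Telescoping gives $\tilde H=W^{1/2}$. Moreover $\int G^{(1)}G^{(1)*}\preceq\Sigma$.

Set $G^{(2)}_k:=W^{1/2}(F^\top)^k\Gamma^\dagger L$. Since $\Gamma=\sum_kF^kW(F^\top)^k$, and since the second matrix inequality in (6) holds,

$$
\sum_kF^kW^{1/2}G^{(2)}_k=\Gamma\Gamma^\dagger L=L,\qquad\|G^{(2)}\|_2^2=\operatorname{Tr}L^\top\Gamma^\dagger L\le\operatorname{Tr}\Psi.
$$

The product $G^{(1)}G^{(2)}$ is (7). It satisfies (4) by (12), and its squared violation gain is at most $\operatorname{Tr}\Psi$ by (1).

*Attainment.* The program is feasible because $T_1$ satisfies (4). Since $\mathbb X$ contains no line, $\mathbb X^\circ$ spans $\mathbb R^p$, so $\Sigma$ is bounded on the feasible set. For any $\delta>0$,

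$$P\preceq\mathcal FM\mathcal F^\top\preceq(1+\delta)FPF^\top+(1+\delta^{-1})H\Sigma H^\top .$$

Choosing $\delta$ so that $\sqrt{1+\delta}\,F$ is Schur stable and iterating bounds $P$. This bounds $M$, $W$ and $\Gamma$. The sublevel sets of (6) are thus compact, which proves the theorem. ∎

*Proof of Corollary III.1.* Let $\mathcal R$ be the span of the columns of all the matrices $\Phi^kW^{1/2}$. By the above, $A_{\mathrm u}(I-HK)$ agrees with $\Phi$ on the invariant subspace $\mathcal R$ and is stable there. The pair $(A_{\mathrm u},A_{\mathrm u}H)$ is controllable, and so is the pair induced on the quotient by $\mathcal R$. We can therefore change $K$ on a complement of $\mathcal R$ to make $A_{\mathrm u}(I-HK)$ Schur stable. This leaves (7) unchanged.

Let $\chi_t$ denote the bracket in (8). The predictor satisfies $\hat x^{\mathrm u}_{t+1}=A_{\mathrm u}\hat x^{\mathrm u}_t+Hu_t-Le_t$. From $\Gamma\eta_t=\Gamma F^\top\eta_{t-1}+Le_t$ and $\Gamma-W=F\Gamma F^\top$ we get

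$$A_{\mathrm u}\hat x_t^{\mathrm u}-Le_t=-F\Gamma F^\top\eta_t-\chi_t.$$

Substitution gives

$$\chi_{t+1}=A_{\mathrm u}(I-HK)\chi_t+W\eta_{t+1},\qquad\chi_0=W\eta_0 .$$

Hence $u=G_\star e$. In the coordinates consisting of the estimation error, $\eta$, $\chi$ and the stable part of $\hat x$, the closed loop is block triangular with stable diagonal blocks. ∎

### C. Proof of Theorem III.2

We may assume $\varrho_N\le cN$ for all $N\geq1$, since otherwise the upper limit is infinite. Here and below, $c$ denotes constants independent of $N$. Regard $u_t$ as a function of $e_1,\dots,e_t$. Since $\pi$ is stabilizing, every finitely supported $e$ satisfies

$$
\sum_{t\ge0}F^tHu_t(e)=\sum_{t\ge1}F^tLe_t. \tag{13}
$$

*Step 1: a quadratic majorant.* This is the standard duality for moment problems. Let $f(e):=\max_{t\le N}g(u_t(e))^2$ on $\mathbb R^{Nd}$. Mixing a law with mean zero and covariance $I/\epsilon$ with a point mass at zero, with weights $\epsilon$ and $1-\epsilon$, produces an admissible law. Hence $\mathbb Ef\le\varrho_N/\epsilon$ under every law with mean zero and covariance $I/\epsilon$.

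The supremum of $\mathbb Ef$ over finitely supported laws is a concave function of their first two moments. It is finite at the interior point $(0,I/\epsilon)$ of its domain, so it has a supergradient there. Evaluating the supergradient inequality at point masses gives

$$
f(e)\le c_0+b^\top e+e^\top Xe\quad\forall e,\qquad\epsilon c_0+\operatorname{Tr}X\le\varrho_N. \tag{14}
$$

Since $f\ge0$, the majorant is a positive semidefinite form in $(1,e)$. Thus $c_0\ge0$, $X\succeq0$ and $\operatorname{Tr}X\le\varrho_N$. Applying the same argument with horizon $t\geq1$ yields

$$
g(u_t(e))^2\le ct\,(1+|e|^2). \tag{15}
$$

*Step 2: a linear policy.* Fix $\lambda<1$ larger than the spectral radius of $F$. We find matrices $U_{t,k}$, for $1\le k\le t\le N$, such that

$$
g\Big(\sum_{k\le t}U_{t,k}e_k\Big)\le|X^{1/2}e|,\qquad\Big\|\sum_{t=k}^NF^{t-k}HU_{t,k}-L\Big\|\le c\sqrt N\lambda^{N-k}. \tag{16}
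$$

If $\pi$ is affine, take its linear part. Scaling $e$ to infinity in (14) gives the first inequality. Equation (13) gives $\sum_{t\ge k}F^{t-k}HU_{t,k}=L$, and (15) bounds the terms with $t>N$.

If $\nu=1$, we use a Hahn–Banach argument of the kind familiar from optimal recovery. Now $F$ is a nonzero scalar and $H$ is a row. Let $u^\circ$ maximize $Hu$ over $\mathbb X$, so that $|Hu|\le(Hu^\circ)g(u)$ for all $u$. Define the seminorms

$$p_t(e):=\min\{|X^{1/2}e'|:\ e'_k=e_k\text{ for }k\le t\}.$$

Causality and (14) imply $\limsup_{s\to\infty}g(u_t(se))/s\le p_t(e)$ for $1\le t\le N$. Apply (13) to $se$, where $e\in\mathbb R^{Nd}$ is extended by zero. Divide by $s$, use (15) for $t>N$, and let $s\to\infty$. This gives

$$
\sum_{t=1}^NF^tLe_t\le(Hu^\circ)\sum_{t=1}^N|F|^tp_t(e)+c\sqrt N|F|^N|e| .
$$

A linear functional dominated by a finite sum of seminorms is a sum of linear functionals dominated by the individual seminorms. Hence the left side equals

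$$(Hu^\circ)\sum_{t=1}^NF^t\ell_t(e)+\ell_\infty(e),\qquad |\ell_t|\le p_t,\quad\|\ell_\infty\|\le c\sqrt N|F|^N.$$

Each $\ell_t$ depends only on $e_1,\dots,e_t$, because $p_t$ vanishes when these entries do. Define $\sum_kU_{t,k}e_k:=u^\circ\ell_t(e)$. The first inequality in (16) follows from $|\ell_t|\le p_t$. The second follows by comparing the coefficients of $e_k$ and dividing by $F^k$.

*Step 3: averaging.* Set $U_{t,k}:=0$ for $k>t$. By (16), the block row $(U_{t,1},\dots,U_{t,N})$ equals $R_tX^{1/2}$ for some $R_t$ with $g(R_tv)\le|v|$ for all $v$, that is, $h(R_tR_t^\top)\le1$. Let $Y_1,\dots,Y_N$ be the block columns of $X^{1/2}$. The matrix polynomial

$$
\bar G:=\frac1N\sum_{t,k}U_{t,k}\zeta^{t-k}=\Big(N^{-1/2}\sum_tR_t\zeta^t\Big)\Big(N^{-1/2}\sum_kY_k\zeta^{-k}\Big)
$$

satisfies $\gamma(\bar G)^2\le\operatorname{Tr}X/N\le\varrho_N/N$ by (1). By (16), it satisfies (4) up to an error $O(N^{-1/2})$. Since $(F,H)$ is controllable, this error can be removed by adding a polynomial of degree less than $\nu$ with coefficients $O(N^{-1/2})$. Thus $\gamma_\star\le\sqrt{\varrho_N/N}+O(N^{-1/2})$. ∎

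### D. Proof of Proposition III.1

*Upper bound.* Use (8) with its output clipped to $[-r,r]$. Appendix B gives $G_\star=G^{(1)}G^{(2)}$ with $\|G^{(1)}\|_2\le1$ and $\|G^{(2)}\|_2\le\gamma_\star$. Consider the unclipped loop with the disturbance switched off from time $N$ onwards, and let $v:=G^{(2)}e$. Then $\mathbb E\sum_{t\ge0}|v_t|^2\le N\gamma_\star^2$.

On the event $\sum_t|v_t|^2\le r^2$, all inputs of this loop satisfy $|u_t|\le r$, as in (10). The clipping is then inactive before time $N$, and the remaining inputs show that $x_N^{\mathrm u}\in\mathcal C_r$. Markov's inequality completes the argument.

*Lower bound.* As a function of $L\in\mathbb R^\nu$, the optimal value $\gamma_\star$ is a seminorm. A supporting functional $a$ at the given $L$ satisfies $a^\top L=\gamma_\star$ and

$$\sum_km_kG_k\le\|G\|_1\quad\text{for all stable }G,\qquad m_k:=a^\top F^kH.$$

Taking $G$ to be a product of two polynomials shows that the Hankel matrix $(m_{i+j})$ has operator norm at most one. Its rank is at most $\nu$, so its nuclear norm is at most $\nu$. Summing absolute values along its diagonal and first superdiagonal gives $\sum_k|m_k|\le2\nu$. This is the inequality of Boyd and Doyle [22].

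Recall that $L=-A_{\mathrm u}C_{\mathrm u}$. If $sC_{\mathrm u}\in\mathcal C_r$, then $sL=\sum_kF^kHu_k$ with $|u_k|\le r$, and so $s\gamma_\star\le2\nu r$. Fix $s>2\nu r/\gamma_\star$. Since $\mathcal C_r$ is convex and symmetric, for every $\xi$ at least one of the points $\xi\pm sC_{\mathrm u}$ lies outside $\mathcal C_r$.

Let $w_t$ be i.i.d., equal to $\pm s$ with probability $1/(2s^2)$ each and zero otherwise. Condition on the time of the last nonzero disturbance before $N$, if there is one, and on all earlier disturbances. Its sign is uniform, so it puts $x^{\mathrm u}$ outside $\mathcal C_r$ with probability at least $1/2$. Without further disturbances, no admissible input can return $x^{\mathrm u}$ to $\mathcal C_r$. Hence every policy satisfies

$$\mathbb P(x_N^{\mathrm u}\notin\mathcal C_r)\ge\tfrac12\big(1-(1-s^{-2})^N\big)\ge\tfrac12\big(1-e^{-N/s^2}\big).$$

Let $s\downarrow2\nu r/\gamma_\star$. ∎
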